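# A Tilted Extragradient SQP Algorithm with Feasible Iterates for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP algorithm of Wang and Luo for constrained finite minimax problems solves two tilted quadratic programs per iteration. We observe that the second program is an extragradient step rather than a second-order correction, and ask whether the pair can solve problems that have no objective to decrease. After one reference value is changed, it can. We treat monotone Lipschitz variational inequalities with a finite maximum of smooth convex functions and with smooth convex constraints, on a bounded feasible set with a Slater point. Any fixed tilt is allowed, and the constant step size depends only on the tilt and the Lipschitz constants. From a feasible start, every point generated is feasible, the last iterate has gap $O(k^{-1/2})$, and an average has weak gap $O(k^{-1})$. The proof rests on a monotone quantity that combines the value of the subproblem with the slack of the constraints.

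## 1. Introduction

We are concerned with finding $x^*\in X$ such that

$$G(x^*)^T(u-x^*)+F(u)-F(x^*)\ge 0\qquad\text{for all }u\in X, \tag{1}$$

where

$$F(x)=\max_{i\in I}f_i(x),\qquad X=\{x\in R^n \mid g_j(x)\le 0,\ j\in J;\ h(x)=0\}.$$

Here $I$ and $J$ are disjoint nonempty finite sets, $f_i$ and $g_j$ are smooth and convex, $h$ is affine, and $G:X\to R^n$ is monotone. For $G=0$, problem (1) is the convex constrained finite minimax problem. For general $G$ it includes convex-concave games. With $\phi(x,u)=G(u)^T(x-u)+F(x)-F(u)$, the error of $x\in X$ is measured by the gap and the weak gap,

$$\Gamma(x)=\max_{u\in X}\{G(x)^T(x-u)+F(x)-F(u)\},\qquad \Gamma_w(x)=\max_{u\in X}\phi(x,u).$$

Both vanish exactly at the solutions.

When projection onto $X$ is easy, the standard method for monotone variational inequalities is the extragradient method [1]. Its averages have weak gap $O(1/k)$ [2]. Its last iterate converges at the rate $O(1/\sqrt k)$, as shown in [3] without constraints and in [4] with projections, and this order is tight [5].

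Many methods avoid projection onto nonlinear constraints. Zhang, He, and Muehlebach [6] solve one quadratic program per iteration and obtain $O(1/\sqrt k)$ for an average. The work closest to ours is that of Yao et al. [7], whose extragradient method solves two quadratic programs and attains the rate $O(1/k)$ for the gap. Its bound on the constraint violation does not tend to zero. They also prove that the trial step is necessarily infeasible at a curved boundary for a natural class of constant-step methods.

The methods of [8, 9] attain $O(1/k)$ with approximate feasibility, and [9] needs fewer constraint evaluations than we do. These methods require $G$ on a set larger than $X$. A last-iterate rate is proved in [10] for a method with nonlinear subproblems. Feasibility can be preserved in continuous time [11] or, for minimization, by quadratically constrained subproblems [12].

Methods of feasible directions preserve feasibility by tilting the linearized constraints [13–15]. For $G=0$, Wang and Luo [16] compute $d^k$ from

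$$\begin{aligned}\min\quad& z+\tfrac12d^TH_kd,\\ \text{s.t.}\quad& f_i(x^k)+\nabla f_i(x^k)^Td-F(x^k)\le z,\quad i\in I,\\ &g_j(x^k)+\nabla g_j(x^k)^Td\le\eta_kz,\quad j\in J,\end{aligned}\tag{2}$$

where we omit the linearized equalities. With $y^k=x^k+d^k$, they then compute a correction $\tilde d^k$ from

$$\begin{aligned}\min\quad& z+\tfrac12(d^k+d)^TH_k(d^k+d),\\ \text{s.t.}\quad& f_i(y^k)+\nabla f_i(y^k)^Td-F(y^k)\le z,\quad i\in I,\\ &g_j(y^k)+\nabla g_j(y^k)^Td\le\eta_kz,\quad j\in J.\end{aligned}\tag{3}$$

Program (3) is unusual because it takes gradients at $y^k$ while its quadratic term stays centered at $x^k$. For one function and no constraints it gives

$$x^k+d^k+\tilde d^k=x^k-H_k^{-1}\nabla f\bigl(x^k-H_k^{-1}\nabla f(x^k)\bigr).$$

This is an extragradient step. It can destroy the superlinear convergence claimed in [16], as Example 12 shows. It also raises a question: *does the tilted pair give a feasible method for (1), where there is no objective to decrease?*

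We prove that it does, once the reference value in (3) is taken at $x^k$. We assume that $G$ and the gradients are Lipschitz, that $X$ is bounded and has a Slater point, and that $x^0\in X$. For every fixed tilt, a constant step size then gives feasible iterates together with both rates of the projected extragradient method. The step size involves neither a multiplier bound nor the Slater point, and $G$ need only be defined and monotone on $X$. To our knowledge, no earlier method for (1) with a fixed number of quadratic programs per iteration combines feasibility with either rate.

The tilt obstructs the usual proofs. It adds a term of the wrong sign to the distance inequality, and it can make the step length and the usual optimality measure increase (Example 14). Our main tool is Theorem 5, which identifies a quantity that is monotone nevertheless.

Section 2 states the algorithm. Section 3 proves feasibility and global convergence, and Section 4 gives the rates. Section 5 contains three examples.

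## 2. Description of the Algorithm

For $x,y\in X$, let $QP(x,y)$ denote the program

$$\begin{aligned}\min_{(d,z)}\quad& z+\frac1{2\tau}\|d\|^2,\\ \text{s.t.}\quad& G(y)^Td+f_i(y)+\nabla f_i(y)^T(x+d-y)-F(x)\le z,\quad i\in I,\\ &g_j(y)+\nabla g_j(y)^T(x+d-y)\le\eta z,\quad j\in J,\\ &h(x+d)=0.\end{aligned}\tag{4}$$

It has a unique solution. For $G=0$ and $H_k$ equal to $1/\tau$ times the identity, $QP(x^k,x^k)$ is (2). Likewise $QP(x^k,y^k)$ is (3), written in terms of the total step, with $F(x^k)$ in place of $F(y^k)$.

**Algorithm 1.**

*Step 0.* Choose $x^0\in X$, a tilt $\eta>0$, and a step size $\tau>0$. Put $k=0$.

*Step 1.* Let $p^k$ be the step given by $QP(x^k,x^k)$. If $p^k=0$, stop. Otherwise put $y^k=x^k+p^k$.

*Step 2.* Let $q^k$ be the step given by $QP(x^k,y^k)$. Let $\lambda_k$ be the sum of its multipliers over $i\in I$.

*Step 3.* Put $x^{k+1}=x^k+q^k$, increase $k$ by one, and return to Step 1.

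For $k\ge1$ we also use the average

$$\bar x^k=\sum_{j=k}^{2k-1}\lambda_jx^{j+1}\Big/\sum_{j=k}^{2k-1}\lambda_j,$$

with $\bar x^k=x^k$ if the denominator is zero.

## 3. Global Convergence of the Algorithm

The following hypotheses are in force in Sections 3 and 4.

(H 3.1) The functions $f_i$ and $g_j$ are convex on $R^n$, and their gradients are Lipschitz with constants $L_f$ and $L_g$. The map $G$ is monotone and $L_G$-Lipschitz on $X$.

(H 3.2) The set $X$ is bounded and contains a point $x^\circ$ with $g_j(x^\circ)\le-\sigma_0<0$ for all $j\in J$.

(H 3.3) $\tau\max\{L_G+L_f,\ L_g/\eta\}\le\ell$, where $\ell=1/200$.

Let $M>0$ be an upper bound for $\max_X\|G\|+\max_i\max_X\|\nabla f_i\|$, and put

$$R=\operatorname{diam}X+\tau M,\qquad \theta=\min\Bigl\{1,\frac{\sigma_0}{\eta MR}\Bigr\}.\tag{5}$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

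**Normalization.** Multiply $G$, $f_i$, $z$, and $M$ by $\tau$, and multiply $g_j$ and $\sigma_0$ by $\tau/\eta$. This preserves the iterates, $\lambda_k$, $R$, and $\theta$, and it multiplies both gaps by $\tau$. We may therefore assume $\tau=\eta=1$ in this section. We also project $G$ and all gradients onto the subspace parallel to $\{h=0\}$, so that the equalities can be ignored.

Define

$$(\chi_i,\ a_i(x),\ b_i(x))=\begin{cases}(1,\ G(x)+\nabla f_i(x),\ f_i(x)-F(x)),&i\in I,\\ (0,\ \nabla g_i(x),\ g_i(x)),&i\in J,\end{cases}$$

and let $\sigma(x)=-\max_{j\in J}g_j(x)$ be the slack. On $X$, each $a_i$ is monotone and $\ell$-Lipschitz, and $b_i\le-(1-\chi_i)\sigma\le0$. Moreover $M\le R$, $\sigma(x^\circ)\ge\theta MR$, and $|\phi|,\Gamma,\Gamma_w\le MR$.

For a probability vector $\omega$ on $I\cup J$, we write $a_\omega=\sum_i\omega_ia_i$, and similarly for other families. By duality, the optimal value of $QP(x,x)$ is $-\Theta(x)$, where

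$$\Theta(x)=\min_\omega\bigl\{-b_\omega(x)+\tfrac12\|a_\omega(x)\|^2\bigr\}.\tag{6}$$

**Notation for one iteration.** Consider an iteration that does not stop, and drop the index $k$. Write $y=x+p$, $x^+=x+q$, and $\Theta=\Theta(x)$. Let $P_i(d)=b_i(x)+a_i(x)^Td$ and $Q_i(d)$ be the left sides of the inequalities in the first and second programs. Let $\nu$ and $\pi$ be their multiplier vectors, which are probability vectors. Then

$$a_\nu(x)=-p,\qquad \Theta=-b_\nu(x)+\tfrac12\|p\|^2,\qquad a_\pi(y)=-q.\tag{7}$$

Put $\hat\lambda=\chi_\nu$, $\lambda=\chi_\pi$, $\mu=1-\lambda$, and

$$D=\|q\|^2,\qquad e=\|q-p\|,\qquad \varepsilon=\tfrac\ell2e^2,\qquad \tilde z=\max_iQ_i(q),\qquad w=-\tilde z-\varepsilon.$$

**Lemma 2.** *If $x\in X$, then $y,x^+\in X$, and*

$$\begin{gathered}e\le\|q\|/11,\qquad D\le2.4\,\Theta,\qquad |w-\Theta-D/2|\le3\ell\Theta,\\ \max\{\Theta,\ 0.99D\}\le w\le\min\{2.4\,\Theta,\ \sigma(x^+)\}.\end{gathered}\tag{8}$$

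*Proof.* By (7), $\Theta\ge\|p\|^2/2>0$. Since $P_j(p)\le-\Theta-\|p\|^2/2$, we have $g_j(y)\le P_j(p)+\ell\|p\|^2/2<0$. Thus $y\in X$ and the second program is defined. Convexity gives $Q_i(0)\le b_i(x)\le0$, so $\tilde z=Q_\pi(0)-D\le-D$.

By (H 3.1), $0\le Q_i(p)-P_i(p)\le\ell\|p\|^2$. The affine function $Q_i-P_i$ has slope at most $\ell\|p\|$, so $Q_i(q)-P_i(q)\ge-\ell\|p\|e$. Put $\Theta'=-\tilde z-D/2$. The functions $\max_iP_i(d)+\|d\|^2/2$ and $\max_iQ_i(d)+\|d\|^2/2$ are 1-strongly convex, with minimum values $-\Theta$ and $-\Theta'$. Evaluating each at the minimizer of the other gives

$$\tfrac12e^2-\ell\|p\|e\le\Theta-\Theta'\le\ell\|p\|^2-\tfrac12e^2.$$

Hence $e^2\le\ell\|p\|(\|p\|+e)$. It follows that $e\le\|p\|/12$, that $\frac{11}{12}\|p\|\le\|q\|\le\frac{13}{12}\|p\|$, and that $|\Theta-\Theta'|\le\ell\|p\|^2$.

Since $w=\Theta'+D/2-\varepsilon\ge D-\varepsilon$, these estimates give all of (8) except $w\le\sigma(x^+)$. Finally, $g_j(x^+)\le Q_j(q)+\varepsilon\le-w<0$. □

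**Lemma 3.** *For every $x\in X$, $\Gamma(x)\le6\theta^{-1}R\sqrt{\Theta(x)}$.*

*Proof.* Let $u$ attain $\Gamma=\Gamma(x)$. Put $\alpha=\Gamma/(4MR)\le1/4$ and $v=(1-\alpha)u+\alpha x^\circ$. By convexity,

$$P_i(v-x)\le-(1-\alpha)\Gamma+\alpha MR\le-\Gamma/2\quad(i\in I),$$

$$P_j(v-x)\le g_j(v)\le-\theta\Gamma/4\quad(j\in J).$$

Since $P_i(0)\le0$, the step $t(v-x)$ with $t\in[0,1]$ shows that $\Theta(x)\ge t\theta\Gamma/4-t^2R^2/2$. Take $t=\theta\Gamma/(4R^2)$. □

We next compare $\Theta(x^+)$ with $\Theta$. Put

$$s=\min\{\sigma(x),2\Theta\},\qquad \xi=(G(x^+)-G(y))^Tq,\qquad \zeta=-(a_\pi(x^+)+q)^Tq.$$

Then $|\xi|,|\zeta|\le\ell e\|q\|$. Define

$$A=\Theta+D/2-w+\hat\lambda\xi,\qquad B=w-\mu s-D-\zeta-\lambda\xi+\varepsilon,\tag{9}$$

$$E=A+B=\Theta-D/2-\mu s-\zeta+(\hat\lambda-\lambda)\xi+\varepsilon.\tag{10}$$

The comparison of the three points $x,y,x^+$ below follows the pattern of [4]. The new difficulty is that the two programs give different weights $\hat\lambda$ and $\lambda$ to $G$.

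**Lemma 4.** *For every $k\ge1$, we have $0.6\,\Theta\le s\le2\Theta$, $A\ge e^2/2$, $B\ge0$, and*

$$(\lambda-\hat\lambda)s\le E+2e\|q\|,\tag{11}$$

$$\Theta(x^+)\le\Theta+\mu(w-s)-0.9E.\tag{12}$$

*Proof.* Parts (1) and (2) of the proof hold for every $k\ge0$.

(1) *Signs of $A$ and $B$.* Put $T_i=G(x^+)^Tq+f_i(x^+)-F(x)$ for $i\in I$, and $T_j=g_j(x^+)$ for $j\in J$. Convexity and monotonicity give

$$P_i(q)\le T_i\le b_i(x)+a_i(x^+)^Tq.\tag{13}$$

Also $0\le T_i-Q_i(q)-\chi_i\xi\le\varepsilon$. Thus the numbers $\gamma_i=\chi_i\xi-w-T_i$ satisfy

$$\gamma_i\ge0,\qquad\gamma_\pi\le\varepsilon,\qquad -b_i(x^+)\le\gamma_i+(1-\chi_i)w.\tag{14}$$

For $i\in I$, the last inequality holds because $-b_i(x^+)=\gamma_i-\min_{i'\in I}\gamma_{i'}$.

By (7), $P_\nu(q)=-\Theta-D/2+e^2/2$. Averaging the left inequality of (13) with $\nu$ therefore gives

$$A\ge\gamma_\nu+e^2/2.\tag{15}$$

Averaging the right inequality with $\pi$ gives $\lambda\xi-w-\varepsilon\le-\mu s-D-\zeta$, that is, $B\ge0$.

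By (7), $(1-\hat\lambda)s\le\Theta-\|p\|^2/2$. Subtracting the expression for $\mu s$ supplied by (10), we get

$$(\lambda-\hat\lambda)s\le E+\tfrac12(D-\|p\|^2)+|\zeta|+|\xi|.$$

Since $\frac12(D-\|p\|^2)\le e\|q\|$, this proves (11).

(2) *A dual bound at $x^+$.* For $t\in[0,1]$, let $\omega=(1-t)\pi+t\nu$ and $r=a_\omega(x^+)$. From (14) and (15),

$$-b_\omega(x^+)\le\varepsilon+tE+\mu w+t(\lambda-\hat\lambda)w.$$

Monotonicity gives $-a_\nu(x^+)^Tq\le p^Tq$, and so

$$-r^Tq\le(1-t)(D+\zeta)+tp^Tq\le D+\zeta+2te\|q\|.$$

Lipschitz continuity gives

$$\|r+q\|\le\ell e+t(e+\ell\|q\|)\le\ell e+t\|q\|.$$

Insert these bounds in (6), using $\frac12\|r\|^2=-r^Tq-\frac12D+\frac12\|r+q\|^2$. We obtain

$$\begin{aligned}\Theta(x^+)\le{}&\mu w+\tfrac12D+\zeta+\varepsilon+t(\lambda-\hat\lambda)w\\&+t(E+2e\|q\|)+\tfrac12(\ell e+t\|q\|)^2.\end{aligned}\tag{16}$$

For $t=0$, this and (8) yield $\Theta(x^+)\le w+0.51D\le1.52\,\sigma(x^+)$. Hence $s\ge0.6\,\Theta$ at every iteration $k\ge1$. By (8), at these iterations

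$$D\le4s,\qquad s/2\le w\le4s.\tag{17}$$

(3) *Choice of $t$.* By (10), inequality (16) reads $\Theta(x^+)\le\Theta+\mu(w-s)-E+S$, where

$$S=\ell e^2+(\hat\lambda-\lambda)(\xi-tw)+t(E+2e\|q\|)+\tfrac12(\ell e+t\|q\|)^2.$$

If $\xi\ge0$, take $t=\xi/w$, which cancels the second term. By (8), $t\le2\ell e/\|q\|\le\ell$, and so $S\le\ell E+6\ell e^2$.

If $\xi<0$, take $t=0$. By (17), $|\xi|/s\le4\ell e/\|q\|\le\ell$. Then (11) gives $(\hat\lambda-\lambda)\xi\le\ell E+8\ell e^2$, and so $S\le\ell E+(9\ell+\ell^2/2)e^2$.

Since $e^2\le2E$, in both cases $S\le20\ell E=0.1E$. □

For $x\in X$ with $\sigma(x)>0$ and $\Theta(x)>0$, define

$$\Omega(x)=\max_{0<t\le\sigma(x)}\frac{t-\Theta(x)}{t^2}.\tag{18}$$

The maximum is attained at $t=s$. Put

$$U=s-\Theta=s^2\Omega(x),\qquad \kappa=\frac ws-1,\qquad \delta=\sqrt{\kappa^2+E/s}.$$

**Theorem 5.** *For $k\ge1$, as long as the algorithm does not stop,*

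$$\Omega(x^{k+1})\ge\Omega(x^k)+\frac{\delta_k^2}{48\,s_k}.\tag{19}$$

*Only (H 3.1) and (H 3.3) are needed for this inequality.*

*Proof.* The definitions (9) can be rewritten as

$$\lambda s=D-\kappa s+B+\zeta+\lambda\xi-\varepsilon,\qquad D=2U+2\kappa s+2A-2\hat\lambda\xi.\tag{20}$$

Consequently

$$\lambda s=2U+\kappa s+2A+B+\vartheta,\qquad|\vartheta|\le4\ell e\|q\|.\tag{21}$$

By (12),

$$w-\Theta(x^+)\ge U+\lambda(w-s)+0.9E.\tag{22}$$

Substitute (21) into $\lambda(w-s)=\kappa\lambda s$. This gives

$$w-\Theta(x^+)-(1+\kappa)^2U\ge\kappa^2\Theta+0.9E+\kappa(2A+B+\vartheta).\tag{23}$$

By (17), $\kappa\ge-1/2$. By (8) and (9), $A\le4\ell\Theta$. Hence

$$\kappa B\ge-B/2,\qquad 2|\kappa|A\le A/2+8\ell\kappa^2\Theta,$$

$$|\kappa\vartheta|\le2\ell e^2+2\ell\kappa^2D\le4\ell E+5\ell\kappa^2\Theta.$$

The right side of (23) is therefore at least $(1-13\ell)\kappa^2\Theta+0.38E\ge\delta^2s/3$. Divide by $w^2=(1+\kappa)^2s^2\le16s^2$. Since $0<w\le\sigma(x^+)$, the value $t=w$ is admissible in (18) at $x^+$, and (19) follows. □

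If the algorithm stops at $x^k$, then $\Theta(x^k)=-\max_ib_i(x^k)=0$, and $x^k$ solves (1) by Lemma 3. In the next three lemmas we assume that it does not stop, and we show that $\Omega_k=\Omega(x^k)$ tends to infinity.

**Lemma 6.** *For $k\ge1$, the following statements hold.*

*(1) For every $u\in X$,*

$$\lambda\phi(x^+,u)+\mu\sigma(u)+\tfrac12D\le\mu w+Re+\tfrac12\|x-u\|^2-\tfrac12\|x^+-u\|^2.\tag{24}$$

*(2) $\Theta\le2M^2$. If $\Theta\le\theta^2M^2/100$, then $\lambda\ge\theta/4$.*

*(3) We have*

$$\delta\le C,\qquad|\lambda-2s\Omega(x)|+|\lambda-D/s|\le C\delta,\qquad\theta\le8\lambda+C\delta.\tag{25}$$

*Proof.* (1) The number $b_i(x^+)+a_i(x^+)^T(u-x^+)$ is at most $-\phi(x^+,u)$ for $i\in I$, and at most $-\sigma(u)$ for $i\in J$. Average with $\pi$, and use (14), $\|a_\pi(x^+)+q\|\le\ell e$, and $e\le R$. The result is

$$\lambda\phi(x^+,u)+\mu\sigma(u)\le\mu w+Re+q^T(u-x^+),$$

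which is (24).

(2) Apply $\gamma_i\ge0$ to an index with $f_i(x^+)=F(x^+)$. It gives

$$w\le F(x)-F(x^+)-G(y)^Tq\le M\|q\|.$$

Thus $\|q\|/M\le D/w\le1/0.99$ and $\Theta\le w\le2M^2$. Taking $u=x^\circ$ in part (1) gives $\theta\mu MR\le\lambda MR+3R\|q\|$, whence

$$\theta\le2\lambda+3\|q\|/M.\tag{26}$$

The second assertion follows because $\|q\|^2\le2.4\,\Theta$.

(3) We have $|\kappa|\le3$, $A\le s$, and $B\le w\le4s$, so $\delta\le C$. Hence $E\le C\delta s$. Also $e^2\le2\delta^2s$ and $e\|q\|\le3\delta s$. The middle estimate of (25) now follows from (20) and (21). The last follows from (26) and $\|q\|/M\le D/w\le2D/s$. □

**Lemma 7.** *There is an index $k_0$, with $1\le k_0\le C\theta^{-5}$, such that $\Omega_k\ge c\theta^2/M^2$ for all $k\ge k_0$.*

*Proof.* By (25), $\theta\le16s_k\Omega_k+C\delta_k$. Thus Theorem 5 gives

$$s_k\Omega_k\le\theta/32\quad\Longrightarrow\quad\Omega_{k+1}\ge\Omega_k+c\theta^2/s_k.\tag{27}$$

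Since $s_k\le4M^2$, the inequality $\Omega_k>0$ implies $\Omega_{k+1}\ge c\theta^2/M^2$, whether or not the condition in (27) holds. It remains to bound the number $m$ of initial indices with $\Omega_k\le0$.

Suppose $\Omega_1,\dots,\Omega_m\le0$. For $1\le k\le m$ we have $s_k=\sigma(x^k)\le\Theta_k$. For $k<m$, (8) gives $s_{k+1}\ge w_k\ge s_k$, and then (22) gives

$$U_{k+1}\ge U_k+\lambda_k(s_{k+1}-s_k).$$

Let $k\le m$, and suppose that $\Theta_j\le\theta^2M^2/100$ for $1\le j<k$. By Lemma 6(2),

$$0\ge U_k\ge U_1+\tfrac\theta4(s_k-s_1)\ge\tfrac\theta4s_k-\Theta_1.$$

Hence $s_k\le4\Theta_1/\theta$ and $\Theta_k\le7\Theta_1/\theta$. If the threshold $\theta^2M^2/100$ is exceeded at some index up to $m$, applying this bound at the first such index gives $M^2\le700\,\theta^{-3}\Theta_1$. In either case, $s_k\le C\theta^{-3}\Theta_1$ for all $k\le m$.

By (27), each of these iterations increases $\Omega$ by at least $c\theta^5/\Theta_1$. Since $\Omega_1\ge-\Theta_1/s_1^2\ge-3/\Theta_1$, we obtain $m\le C\theta^{-5}$. □

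For $k\ge k_0$, put $\rho_k=1/(2\Omega_k)$. By (18), we have $\Omega_k\le1/(4\Theta_k)$ and $s_k\Omega_k\le1/2$. Together with Lemma 7, Theorem 5, and $\delta_k\le C$, this gives

$$s_k\le2\Theta_k\le\rho_k\le C\theta^{-2}R^2,\qquad\rho_{k+1}\le(1-c\delta_k^2)\rho_k.\tag{28}$$

Summing the last inequality and using (25), we obtain for $a,k\ge k_0$

$$\sum_{j\ge a}e_j^2\le2\sum_{j\ge a}\delta_j^2\rho_j\le C\rho_a,\tag{29}$$

$$|w_k-\rho_k\lambda_k|+|D_k-\rho_k\lambda_k^2|\le C\delta_k\rho_k.\tag{30}$$

The term $\mu w$ in (24) has the wrong sign and may be much larger than $D$. We cancel it with $\mu\sigma(u)$ by choosing for $u$ an average of the iterates themselves.

**Lemma 8.** *Let $a\ge k_0$. If $\rho_k\ge(1-\theta/128)\rho_a$ for $a\le k<a+N$, then $N\le C\theta^{-8}R^2/\rho_a$.*

*Proof.* Write $\rho=\rho_a$, let $\langle\cdot\rangle$ denote the mean over these $N$ indices, and put $\bar\lambda=\langle\lambda\rangle$. By (29),

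$$\langle\delta\rangle\le C/\sqrt N,\qquad\langle e\rangle\le C\sqrt{\rho/N}.$$

In view of (28), we may assume that $N\theta^2$ exceeds a large absolute constant. Then (25) gives $\bar\lambda\ge\theta/16$. In particular, $\rho_k\ge(1-\bar\lambda/8)\rho$ on these indices.

Take $u=\langle\lambda x^+\rangle/\bar\lambda\in X$. The function $\phi(\cdot,u)$ is convex and vanishes at $u$, so $\langle\lambda\phi(x^+,u)\rangle\ge0$. The function $\sigma$ is concave, and $\langle\lambda^2\rangle\ge\bar\lambda^2$. Hence (8) and (30) give

$$\begin{aligned}\sigma(u)&\ge\langle\lambda w\rangle/\bar\lambda\ge(1-\bar\lambda/8)\rho\bar\lambda-C\rho/(\theta\sqrt N),\\ \langle\mu w\rangle&\le\rho\bar\lambda(1-\bar\lambda)+C\rho/\sqrt N,\\ \langle D\rangle&\ge\rho\bar\lambda^2/2-C\rho/\sqrt N.\end{aligned}$$

The mean of (24) yields

$$\tfrac12\langle D\rangle+(1-\bar\lambda)\sigma(u)\le\langle\mu w\rangle+R\langle e\rangle+\frac{R^2}{2N}.$$

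The terms $\rho\bar\lambda(1-\bar\lambda)$ cancel, and we are left with

$$\frac{\rho\bar\lambda^2}{8}\le\frac{R^2}{2N}+CR\sqrt{\frac\rho N}+\frac{C\rho}{\theta\sqrt N}.$$

Therefore $N\le C(\theta^{-4}R^2/\rho+\theta^{-6})$. The bound $\rho\le C\theta^{-2}R^2$ completes the proof. □

**Theorem 9.** *Under (H 3.1)–(H 3.3), all the points $x^k$ and $y^k$ belong to $X$. Either Algorithm 1 stops at a solution of (1), or $\Gamma(x^k)\to0$ and every accumulation point of $\{x^k\}$ solves (1).*

*Proof.* Feasibility is Lemma 2, and the finite case was treated above. In the infinite case, $\rho_k$ is nonincreasing and cannot have a positive limit, by Lemma 8. Thus $\Theta_k\to0$. The conclusion follows from Lemma 3 and the continuity of $\Gamma$ on $X$. □

## 4. Rate of Convergence

The statements of this section are in the original scaling, with $R$ and $\theta$ given by (5). The proofs use the normalization of Section 3.

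**Theorem 10.** *Assume (H 3.1)–(H 3.3), and suppose that Algorithm 1 does not stop. There is an absolute constant $C$ such that, for every $k\ge1$,*

$$\Gamma(x^k)\le\frac{CR^2}{\theta^{6}\,\tau\sqrt k},\qquad\Gamma_w(\bar x^k)\le\frac{CR^2}{\theta^{10}\,\tau k}.\tag{31}$$

*Proof.* Let $k_{i+1}$ be the first index after $k_i$ at which $\rho$ is less than $(1-\theta/128)\rho_{k_i}$. For $k_i\le k<k_{i+1}$, Lemma 8 gives

$$k-k_0\le C\theta^{-8}R^2\sum_{j=0}^i\frac1{\rho_{k_j}}\le\frac{C\theta^{-9}R^2}{\rho_{k_i}}\le\frac{C\theta^{-9}R^2}{\rho_k}.$$

Also $k_0\rho_k\le C\theta^{-7}R^2$. Hence

$$2\Theta_k\le\rho_k\le C\theta^{-9}R^2/k\qquad(k\ge k_0).\tag{32}$$

Lemma 3 now proves the first bound for $k\ge k_0$. For $k<k_0\le C\theta^{-5}$, both bounds follow from $\Gamma,\Gamma_w\le R^2$.

Let $k\ge k_0$, and sum (24) over $k\le j<2k$. By (8), (29), and (32),

$$\sum_j\bigl[\lambda_j\phi(x^{j+1},u)+\mu_j\sigma(u)\bigr]\le Ck\rho_k+CR\sqrt{k\rho_k}+\tfrac12R^2\le Z$$

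for all $u\in X$, where $Z=C\theta^{-9}R^2$. Put $\Lambda=\sum_j\lambda_j$.

If $\Lambda\ge\theta k/4$, convexity and $\sigma(u)\ge0$ give $\Gamma_w(\bar x^k)\le4Z/(\theta k)$. Otherwise the choice $u=x^\circ$ gives

$$Z\ge MR(\theta k-2\Lambda)\ge\theta kMR/2,$$

so $\Gamma_w(\bar x^k)\le MR\le2Z/(\theta k)$. □

The powers of $\theta$ matter only when the tilt is large. For example, let $\Delta=\operatorname{diam}X>0$ and choose

$$\eta=\frac{\sigma_0}{2M\Delta},\qquad\frac1\tau=\max\Bigl\{\frac M\Delta,\ 200(L_G+L_f),\ \frac{200L_g}\eta\Bigr\}.$$

Then $\theta=1$, and the bounds (31) become $CK/\sqrt k$ and $CK/k$, where

$$K=M\Delta+\Bigl(L_G+L_f+\frac{L_gM\Delta}{\sigma_0}\Bigr)\Delta^2.$$

Without any change, the algorithm converges linearly under one further hypothesis.

(H 4.1) The map $G$ is strongly monotone on $X$ with modulus $\beta>0$.

**Theorem 11.** *Assume (H 3.1)–(H 3.3) and (H 4.1). If Algorithm 1 does not stop, then $x^k$ converges to the unique solution $x^*$, and*

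$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le1-c\,\theta^2\tau\beta$$

*for an absolute constant $c>0$.*

*Proof.* After normalization, the modulus is $\beta'=\tau\beta\le\ell$. The left inequality of (13) improves to $P_i(q)\le T_i-\chi_i\beta'D$. Hence $A\ge\hat\lambda\beta'D$.

By (11), $\hat\lambda\ge\lambda-C\delta$. If $\delta\le c\theta$ with $c$ small enough, then (25) shows that $\hat\lambda$ and $D/s$ are both at least $\theta/16$, and so $\delta^2\ge A/s\ge\beta'\theta^2/256$. Thus $\delta_k^2\ge c\beta'\theta^2$ in every case.

By (28), $\rho_{k+1}\le(1-c\beta'\theta^2)\rho_k$ for $k\ge k_0$. Finally, strong monotonicity and Lemma 3 give

$$\beta'\|x^k-x^*\|^2\le\Gamma(x^k)\le6\theta^{-1}R\sqrt{\rho_k}.\qquad\square$$

## 5. Examples

The following examples are computed exactly.

**Example 12** (program (3) is not a second-order correction). Apply the algorithm of [16] to $f(x)=x^2/2$ and $g(x)=x-10$, with $0<x^0\le1$ and $\eta_0=1$. Choose any $H_k\ge1$ with $H_k\to1$. All the hypotheses of [16] hold, and the constraint is inactive in both programs. We find

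$$d^k=-x^k/H_k,\qquad\tilde d^k=x^k/H_k^2.$$

Since $|\tilde d^k|\le|d^k|$, the safeguard in [16] retains the correction. Whichever $t$ the arc search selects,

$$x^{k+1}=x^k+td^k+t^2\tilde d^k=\Bigl(1-\frac t{H_k}+\frac{t^2}{H_k^2}\Bigr)x^k\ge\frac34x^k.$$

Thus [16, Lemma 8 and Theorem 10] do not hold as stated, even with exact Hessians. No result of [16] is used above.

**Example 13** (the reference value must be changed). Let $G=0$, $f(x)=x_2+\frac12(x_2-x_1)^2$, $g(x)=-x_1$, $x^0=0$, and $0<\tau<1$. The first program gives $y=\tau(\eta,-1)^T/(1+\eta^2)$.

For $\eta=0$, the unchanged program (3) gives $x^+=(0,-\tau(1-\tau))^T$ and $z=\tau^2(1-\tau)>0$. The constraint on $g$ has the positive multiplier $\tau$. This solution is nondegenerate, so for small $\eta>0$ the constraint stays active and $z$ stays positive. Then $g(x^+)=\eta z>0$, and the full step is infeasible.

**Example 14** (the usual measures are not monotone). Let $\tau=\eta=1$, $G\equiv(1,1)^T$, $F=0$, $g(x)=-x_1$, and $x^0=0$. Under Algorithm 1, the first coordinate $t_k$ satisfies $t_{k+1}=(1+3t_k)/5$ and increases to $1/2$. For $k\ge1$,

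$$\|p^k\|^2=\frac{1+t_k^2}5,\qquad\Theta_k=\frac{1+6t_k-t_k^2}{10},\qquad\Omega_k=\frac12-\frac1{10}\Bigl(\frac1{t_k}-2\Bigr)^2.$$

Both $\|p^k\|$ and $\Theta_k$ increase at every step, so neither can replace the decreasing residual of [4]. The quantity $\Omega_k$ increases, as Theorem 5 requires. Distant bounds on the variables make $X$ compact without affecting any prescribed number of iterations.

## 6. Concluding Remarks

With one reference value changed, the two tilted programs of [16] form a feasible extragradient method. Under (H 3.1)–(H 3.3), it attains the last-iterate and averaged orders of the projected method for every fixed tilt. It evaluates the problem data only at feasible points and needs no line search or multiplier bound.

The constant $1/200$ and the powers of $\theta$ have not been optimized. We have not proved that the whole sequence converges when (1) has several solutions. It also remains open whether Theorem 5 extends to variable matrices $H_k$ or to a vanishing tilt.
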